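# WHY THE SWITCH LOSS LEAVES HALF THE EXPERTS DEAD: A SHORT PROOF BY STATIONARITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Switch auxiliary loss $L_{\mathrm{sw}}=N\sum_i f_iP_i$ is meant to balance the $N$ experts of a top-1 router, but balanced routing does not minimize it. Liu et al. (2026) proved that

$$\inf L_{\mathrm{sw}}=\frac{N}{\lfloor (N+1)^2/4\rfloor}\qquad(N\ge3),$$

and that every extremal load is uniform on about half of the experts. Their proof constructs a copositivity certificate in the increments of the sorted load. It needs separate certificates for $N=3$ and $N=4$, and an additional equality argument for even $N$. We give a short proof of the full theorem. We write the loss as a quadratic form on the simplex and add up the first-order conditions at a minimizer. A single chain of inequalities gives the sharp bound for all $N\ge3$, and its equality case gives all extremal loads.

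## 1 INTRODUCTION

A sparse mixture-of-experts layer evaluates only a few experts on each token (Shazeer et al., 2017), so its efficiency depends on how the router divides the tokens. To encourage an even division, Fedus et al. (2022) penalize

$$L_{\mathrm{sw}}=N\langle f,P\rangle,$$

where $f_i$ is the fraction of tokens sent to expert $i$ and $P_i$ is the average probability that the router gives to that expert. A uniform load has loss $1$.

Much smaller values are possible, because probability placed on an unused, or *dead*, expert costs nothing. Let $k$ active experts share the tokens equally, and let each gate be almost uniform on its winner and the $N-k$ dead experts. The loss is then close to $N/[k(N-k+1)]$, which is smallest for $k\approx N/2$ (Tao et al., 2026; Liu et al., 2026). The main theorem of Liu et al. (2026) says that for $N\ge3$ this construction is optimal and accounts for every optimal load.

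We prove this theorem by examining a minimizer. To see the idea, suppose that the minimizer has loss $N\lambda$, a set $A$ of $k$ active experts, and $d=N-k\ge1$ dead ones. Once the mean gate of each expert's tokens is fixed, $\langle f,P\rangle$ is a quadratic form in $f$. Its $k$ partial derivatives on $A$ all equal $2\lambda$. Their sum is at least the mean of $p_a+\sum_{j\in A}p_j$, where $p$ is a token's gate and $a$ is its winner. If this gate gives the dead experts probability $r$ on average, then $r\le p_a$, and hence $r\le1/(d+1)$. It follows that

$$p_a+\sum_{j\in A}p_j\ \ge\ r+(1-dr)\ \ge\ \frac2{d+1}.$$

Thus $2k\lambda\ge2/(d+1)$, which is the sharp bound. The full proof carries one extra term, the smallest load, so that it need not assume that any expert is dead.

**Contributions.**

1. **One argument for all $N\ge3$.** We prove the sharp lower bound using only compactness, a first derivative, and the fact that a gate is largest at its winner (Sections 3–4).
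2. **Extremizers from the same calculation.** The equality case identifies all extremal loads and their gates, with no distinction between odd and even $N$. Convergence of near-optimal loads follows at once (Sections 4.2–4.3).

## 2 SETUP

We use the model of Liu et al. (2026). Let $N\ge2$ and $[N]=\{1,\dots,N\}$. Denote the probability simplex in $\mathbb R^N$ by $\Delta_N$, its vertices by $e_1,\dots,e_N$, and its center by $u$. A *router* on a probability space $(\mathcal X,\mu)$ is a measurable map $p:\mathcal X\to\Delta_N$. Token $x$ goes to an expert $a(x)$ that maximizes $p_i(x)$, and a fixed measurable rule breaks ties. The hard load, soft mass and loss are

$$f_i=\mu\{a=i\},\qquad P=\int p\,d\mu,\qquad L_{\mathrm{sw}}(p)=N\langle f,P\rangle. \tag{1}$$

Our lower bounds place no condition on $\mu$, so they also apply to finite batches. For sharpness we take $\mu$ nonatomic and use the standard fact that such a space has a measurable partition with any prescribed masses $f\in\Delta_N$.

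## 3 THE FINITE-DIMENSIONAL PROBLEM

The gate of a token sent to expert $i$ lies in the compact convex set

$$C_i=\{q\in\Delta_N:\text{ the $i$th coordinate of $q$ is a largest one}\}.$$

Let $\mathcal Q$ be the set of $N\times N$ matrices $Q=(Q_{ij})$ whose $i$th row $Q_i$ lies in $C_i$ for every $i$. These are the row-stochastic matrices in which each row is maximal on the diagonal. The fixed-load envelope of Liu et al. (2026) is

$$F_N(f):=\sum_{i=1}^Nf_i\min_{q\in C_i}\langle f,q\rangle=\min_{Q\in\mathcal Q}f^\top Qf, \tag{2}$$

where the second equality holds because the rows can be chosen independently. We need only the elementary part of their reduction, which we reprove.

**Lemma 3.1** (Routers and matrices)**.** *For every router there is a $Q\in\mathcal Q$ with $P=Q^\top f$, so that $L_{\mathrm{sw}}=Nf^\top Qf\ge NF_N(f)$. If $\mu$ is nonatomic, then for each $f\in\Delta_N$ the infimum of the loss over routers with hard load $f$ is $NF_N(f)$. This remains true for finite-logit softmax routers without ties.*

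*Proof.* Take $Q_i=\mathbb E[p\mid a=i]$ if $f_i>0$, and $Q_i=e_i$ otherwise. Then $Q_i\in C_i$ and $P=\sum_if_iQ_i$.

Conversely, let $Q$ attain the minimum in Eq. (2) and partition $\mathcal X$ into parts of masses $f_i$. On part $i$ use the gate $(1-2\eta)Q_i+\eta e_i+\eta u$, where $0<\eta<1/2$. This gate is positive, so it is the softmax of its logarithm, and its unique winner is $i$. The router has hard load $f$, and its loss tends to $Nf^\top Qf$ as $\eta\downarrow0$. □

## 4 THE SHARP INFIMUM AND ITS EXTREMIZERS

Put $M_N=\lfloor(N+1)^2/4\rfloor$. This is the largest value of $k(N-k+1)$ over integers $k$, and it is attained exactly when $k$ is a nearest integer to $(N+1)/2$.

**Theorem 4.1** (Liu et al., 2026, Theorem 4.1)**.** *If $\mu$ is nonatomic, the infimum of the loss over all routers is*

$$\inf_pL_{\mathrm{sw}}(p)=\begin{cases}7/8,&N=2,\\ N/M_N,&N\ge3.\end{cases} \tag{3}$$

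*The function $F_2$ is minimized exactly at $(1/4,3/4)$ and $(3/4,1/4)$. For $N\ge3$, a load minimizes $F_N$ if and only if it is uniform on a set of $k$ experts with $k(N-k+1)=M_N$. This means $k=h$ for $N=2h-1$, and $k\in\{h,h+1\}$ for $N=2h$.*

By Lemma 3.1, the infimum is $N\min F_N$. By Eq. (2), the minimizers of $F_N$ are the first components of the pairs $(f,Q)$ that minimize $f^\top Qf$ on $\Delta_N\times\mathcal Q$.

The case $N=2$ is a known direct calculation (Tao et al., 2026; Liu et al., 2026). For $f=(x,1-x)$ with $x\le1/2$, the minima of $\langle f,q\rangle$ on $C_1$ and $C_2$ are $x$ and $1/2$. Hence $2F_2(f)=2x^2+1-x$, whose unique minimum is $7/8$ at $x=1/4$. From now on, $N\ge3$.

### 4.1 The half-dead construction

Let $f$ be uniform on a set of $k$ experts. For each active expert $i$, let $Q_i$ be uniform on $i$ and the $N-k$ dead experts. For each dead expert $j$, let $Q_j=e_j$. Then $Q\in\mathcal Q$, and its restriction to the active experts is diagonal, so

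$$f^\top Qf=\sum_if_i^2Q_{ii}=\frac1{k(N-k+1)}. \tag{4}$$

Thus $F_N(f)\le1/M_N$ for every load listed in the theorem.

### 4.2 Optimality via summed first-order conditions

**Lemma 4.2** (Quadratic bound)**.** *For $N\ge3$, $f\in\Delta_N$ and $Q\in\mathcal Q$,*

$$f^\top Qf\ge\frac1{M_N}.$$

*If equality holds, then $f$ is uniform on $k$ experts with $k(N-k+1)=M_N$, and each row $Q_i$ with $f_i>0$ is uniform on $i$ and the dead experts.*

*Proof.* The minimum $\lambda$ of $f^\top Qf$ on the compact set $\Delta_N\times\mathcal Q$ is attained. Let $(f,Q)$ be any minimizer, and put $c=Qf$ and $P=Q^\top f$. With $Q$ fixed, the gradient in $f$ is $c+P$. Load can be moved in either direction between two experts of positive load, so this gradient is constant on the support of $f$. Since $\langle f,c+P\rangle=2\lambda$,

$$c_i+P_i=2\lambda\qquad\text{whenever }f_i>0. \tag{5}$$

*The bound.* Relabel the experts so that $\varepsilon:=f_N$ is the smallest load, possibly zero, and set

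$$A=\{i<N:f_i>0\},\qquad D=[N]\setminus A,\qquad k=|A|,\qquad d=|D|.$$

Then $\sum_{i\in A}f_i=1-\varepsilon$. Both sets are nonempty and $k+d=N\ge3$, so $kd\ge2$.

For $i\in A$, let $r_i=\frac1d\sum_{j\in D}Q_{ij}$. The diagonal entry is the largest in its row, and $Q_{ii}+dr_i\le1$. Therefore

$$r_i\le Q_{ii},\qquad r_i\le\frac1{d+1}. \tag{6}$$

Keeping only the term $j=i$ in the first line below, and only the terms $i\in A$ in the second, we obtain

$$c_i=\varepsilon+\sum_{j=1}^NQ_{ij}(f_j-\varepsilon)\ \ge\ \varepsilon+r_i(f_i-\varepsilon)\qquad(i\in A), \tag{7}$$

$$\sum_{j\in A}P_j=\sum_{i=1}^Nf_i\sum_{j\in A}Q_{ij}\ \ge\ \sum_{i\in A}f_i(1-dr_i). \tag{8}$$

Now sum Eq. (5) over $A$, insert Eqs. (7)–(8), and use $r_i\le1/(d+1)$:

$$\begin{aligned}
2k\lambda&\ \ge\ \sum_{i\in A}\Big[f_i+\varepsilon-r_i\big((d-1)f_i+\varepsilon\big)\Big]\\
&\ \ge\ \sum_{i\in A}\frac{2f_i+d\varepsilon}{d+1}
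\ =\ \frac{2+(kd-2)\varepsilon}{d+1}\ \ge\ \frac2{d+1}.
\end{aligned} \tag{9}$$

Hence $\lambda\ge1/[k(d+1)]\ge1/M_N$.

*Equality.* A pair with value $1/M_N$ is a minimizer, so the argument above applies to it. It must have $k(d+1)=M_N$ and equality throughout Eqs. (7)–(9).

Suppose that $\varepsilon>0$, so that $D=\{N\}$. Equality in the second step of Eq. (9) gives $Q_{iN}=r_i=1/2$ for all $i<N$, and equality in Eq. (8) gives $Q_{NN}=1$. Thus $P_N>1/2$. But Eq. (5) gives $P_N\le2/M_N\le1/2$, a contradiction.

So $\varepsilon=0$, and $A$ is the support of $f$. For $i\in A$, equality in Eq. (7) says that $Q_{ii}=r_i$ and that $Q_{ij}=0$ for $j\in A\setminus\{i\}$. The entries of $Q_i$ on $D$ are at most $Q_{ii}$ and have average $Q_{ii}$, so $Q_i$ is uniform on $D\cup\{i\}$. Consequently $c_i=P_i=f_i/(d+1)$ for $i\in A$, and Eq. (5) shows that $f$ is constant on $A$. □

Lemma 4.2 and Eq. (4) show that $\min F_N=1/M_N$, with exactly the stated minimizers. This completes the proof of Theorem 4.1. □

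The lower bound uses $N\ge3$ only through $kd\ge2$, which explains why two experts are exceptional. For $N=2$ we have $kd=1$, and Eq. (9) without its last step reads $2\lambda\ge1-\varepsilon/2$. This is an equality at the optimum $\varepsilon=1/4$, $2\lambda=7/8$.

### 4.3 Near-optimal routers approach the extremal loads

The qualitative stability statement of Liu et al. (2026) follows from the equality case.

**Corollary 4.3** (Stability)**.** *Fix $N\ge3$. If the losses of a sequence of routers tend to $N/M_N$, then the distance from their hard loads to the set of extremal loads in Theorem 4.1 tends to zero.*

*Proof.* Lemma 3.1 associates with each router a pair $(f,Q)$ in the compact set $\Delta_N\times\mathcal Q$. Every subsequential limit of these pairs satisfies $f^\top Qf=1/M_N$, so its load is extremal by Lemma 4.2. □

## 5 RELATED WORK

Fedus et al. (2022) introduced the Switch loss and described it as minimized by uniform routing. Tao et al. (2026, Figure 44) give the exact two-expert envelope and a construction with limiting loss $N/[k(N-k+1)]$. Theorem 4.1 is due to Liu et al. (2026), who also report a Lean formalization and study finite batches, top-$k$ routing and trained models. Our reduction, two-expert calculation and extremal construction follow these works. The new part is the proof of Lemma 4.2.

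The only earlier proof we know of the lower bound for all $N\ge3$ is that of Liu et al. (2026). They determine the vertices of $C_i$, derive a formula for $F_N$ on sorted loads, and expand it in the increments of the load. They then bound the coefficients in three ranges and prove that a comparison matrix is copositive. That last step is entrywise for $N\ge5$ and uses explicit sum-of-squares certificates for $N=3,4$. For even $N$, a further argument excludes mixtures of the two optimal loads. The estimate $p_a+\sum_{j\in A}p_j\ge2/(d+1)$ in our introduction corresponds to one case of their coefficient bound (their Eq. (11)). Stationarity lets us apply it to a single set $A$, which removes the vertex description, the change of variables, the matrix certificates and the parity argument. Their certificate does yield an explicit stability rate for $N\ge5$ (their Proposition 4.3). That is a separate result, and Corollary 4.3 does not recover the rate.

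Studying a quadratic form on the simplex through the equality of its partial derivatives at an optimum is a classical method. It is familiar from the proof of Turán's theorem by Motzkin & Straus (1965).

## 6 CONCLUSION

The sharp infimum of the Switch loss and all its extremal loads follow from one sum of first-order conditions. The proof also accounts for both factors in $k(N-k+1)$. The first counts the active experts, whose partial derivatives agree. The second counts the winner and the dead experts, among which an optimal gate divides its mass equally. The factors sum to $N+1$, so their product is largest when about half of the experts are dead.

## AI USE STATEMENT

An AI system developed the proof and wrote this paper.

## REPRODUCIBILITY STATEMENT

Sections 3–4 contain every proof in full. No step depends on a computer calculation, and the proofs have not been machine-checked.
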